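\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bsy}{{\boldsymbol{y}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\frakJ}{\mathfrak{J}}
\newcommand{\Popt}{\Phi_{\mathrm{opt}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{One-shot Training of Gated Surrogates of Quasi-optimal Width\\
for Affine-parametric Linear-quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
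In one-shot learning, a surrogate of the random state is trained together with the control. We study how small a nonlinear surrogate can be if training is still to succeed. We consider linear-quadratic problems without control constraints whose operator is affine in finitely many parameters and uniformly invertible. The surrogate is a weight-tied network with multiplicative gates, a spectral safeguard and a linear output layer, and all of its weights are trained. The loss is the squared residual of the optimality system plus a regularizer. Suppose that the hidden width is at least $Ck$. We prove that every second-order stationary point in a sublevel set containing the zero surrogate is then as accurate as the best rank-$k$ approximation of the optimal state and adjoint, up to the factor $C$ and a term that is exponentially small in the depth. Here $C$ depends only on the stability constants of the problem. Randomly perturbed stochastic gradient descent comes within $\varepsilon$ of this accuracy in polynomially many steps, with polylogarithmic dependence on the size of the discretization. For the quadratic penalty loss with parameter $\lambda$, a guarantee in terms of the optimal state alone holds at width $C\lambda^2k$, and the exponent $2$ cannot be lowered.
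\end{abstract}
\noindent{\footnotesize{\bf Keywords.} Surrogate Learning, Optimization under Uncertainty, Non-convex Optimization, Low-rank Approximation, Stochastic Gradient Descent}

\section{Introduction}

Optimal control of a partial differential equation (PDE) with random coefficients requires the state for many parameter values and many controls. A surrogate that is trained offline has to be accurate for all of them. Guth, Schillings and Weissmann \cite{GSW} proposed instead to learn the surrogate and the control simultaneously, by applying stochastic gradient descent (SGD) to the objective plus a penalty on the PDE residual. They prove consistency and convergence under convexity assumptions, which they verify for surrogates that are linear in their parameters. For non-convex objectives they show that the gradients vanish along a subsequence. This gives no information on the quality of the control.

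Two questions arise from that work. The first is whether the training of a nonlinear surrogate can be shown to converge, with a rate. The second is the hope, expressed in the conclusions of \cite{GSW}, that small surrogates suffice because only the optimal control has to be resolved. These questions pull in opposite directions. The usual convergence proofs for networks require very large widths. A narrow network, on the other hand, may spend its capacity on a wrong control and then be unable to leave it.

We answer both questions together for a specific architecture. A network with $r$ units in its last hidden layer and a linear output layer takes values in a space of dimension $r$. It cannot be more accurate than the best approximation of rank $r$, which is given by the proper orthogonal decomposition. We show that one-shot training on the optimality system attains this benchmark at the optimal control, up to constant factors in the error and in the rank. We also determine how the factor in the rank has to grow if the quadratic penalty is used instead.

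\subsection{Literature Overview}

Neural networks approximate parametric PDEs at the rates of sparse polynomial expansions \cite{SZ}. Kutyniok et al.\ \cite{KPRS} construct networks whose size is governed by the dimension of a reduced basis, by emulating a Neumann series for the Galerkin matrix. These are existence results. Our architecture is modeled on the latter construction, with multiplication gates in place of ReLU units, but the basis and the matrices are free weights. Reduced models with free matrices are optimized by gradient methods in \cite{MG}. Greedy algorithms construct reduced bases with near-optimal rates \cite{BCDDPW}, using PDE solves and a search over the parameter domain.

The practical existence theorems of \cite{ABDM,FB} include training, with hidden layers that are fixed by hand. Global convergence of physics-informed networks has been proved for large widths \cite{Gao,SSC}. For residual networks there are guarantees for layerwise training \cite{Daniely} and local Polyak--\L ojasiewicz inequalities \cite{DD}. Linear implicit layers whose matrix does not depend on the input are treated in \cite{Kawaguchi}. In optimization under uncertainty, the method of \cite{NRS} converges at a rate governed by approximability at the optimal control. It uses prescribed linear spaces and exact sample gradients, and thus PDE solves. We are not aware of an earlier result in which gradient training of all weights of a network for a parametric PDE attains the best low-rank error up to constants.

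Three ideas in our proofs come from earlier work. For factorized matrix problems \cite{BM}, second-order stationarity bounds the gradient by the smallest singular value, and an excess rank of the order of the squared condition number excludes spurious solutions \cite{HLB,Zhang}. Lemma~\ref{lem:compare} is a version of this argument. The direction used in Lemma~\ref{lem:hidden} is related to the quasi-convexity of rational models found by Hardt, Ma and Recht \cite{HMR}. The escape from saddle points follows \cite{GHJY,JNGKJ}.

The matrix theory requires that both factors can be varied freely. In our setting one factor is a function of the parameters, and the network can move it in only finitely many directions. The main new observation is that, for a residual loss, these directions already include the two that the argument needs.

\subsection{Outline of the paper}

All results concern the linear-quadratic problem of Assumption~\ref{ass}. The positive results concern the network and the regularizer of Section~\ref{sec:surrogates}, and points in a sublevel set that contains the zero surrogate. Our contributions are the following.
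\begin{itemize}
\item For the residual of the optimality system, every second-order stationary point at width $Ck$ attains the best rank-$k$ error of the optimal state and adjoint, up to the factor $C$ and a term that is exponentially small in the depth (Theorem~\ref{thm:main}). The constant does not depend on the mesh, the number of parameters or their distribution. Training on $N$ samples adds $CN^{-1/2}$ to the root mean square error of the control, whatever the number of weights (Corollary~\ref{cor:erm}).
\item For the penalty loss of \cite{GSW}, width $Ck$ suffices if each control has its own accurate rank-$k$ approximation of the penalized state. If only the optimal state is known to have one, width $C\lambda^2k$ suffices. The exponent $2$ is sharp: at widths up to a fixed multiple of $\lambda^2$ there can be spurious local minima (Theorem~\ref{thm:valley}).
\item Perturbed SGD reaches these bounds up to $\varepsilon$ in polynomially many steps, without solving the PDE (Theorem~\ref{thm:sgd}). The degree of the polynomial is large and has not been optimized.
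\end{itemize}

Section~\ref{sec:problem} introduces the control problem and the two losses, and Section~\ref{sec:surrogates} the surrogate. Stationary points are analyzed in Section~\ref{sec:consistency} and the algorithm in Section~\ref{sec:sgd}. Section~\ref{sec:conclusions} discusses the limitations.

\section{PDE-constrained Optimization Under Uncertainty}\label{sec:problem}

Let $V$, $\calZ$ and $\frakJ$ be real separable Hilbert spaces. Let $\mu$ be any probability measure on a compact set $U\subset[-1,1]^s$, $s\ge1$, and let $\E$ denote integration with respect to $\mu$. With the convention $y_0:=1$ we consider
\[
A(\bsy)=\sum_{j=0}^s y_jA_j,\qquad A_j\in\mathcal L(V,V).
\]
Residuals are identified with elements of $V$ by a fixed isometry, such as the Riesz map. We write $|\cdot|$ for the norms of the underlying spaces and for the Euclidean or Hilbert--Schmidt norm of weights, and $\|\cdot\|$ for $L^2_\mu$ norms.

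Given $B\in\mathcal L(\calZ,V)$, $Q\in\mathcal L(V,\frakJ)$, $u_0\in\frakJ$ and $\alpha>0$, the problem is
\begin{equation}\label{eq:ocp}
\min_{z,u}\ J(u,z):=\frac12\|Qu-u_0\|^2+\frac\alpha2|z|^2
\quad\text{subject to}\quad A(\bsy)u(\bsy)=Bz,\quad \bsy\in U .
\end{equation}

\begin{assumption}\label{ass}
There is $\kappa\ge2$ that bounds $|u_0|$, $\alpha$, $1/\alpha$ and the operator norms of $B$, $Q$, $A_j$, $A(\bsy)$ and $A(\bsy)^{-1}$, for all $j$ and all $\bsy\in U$.
\end{assumption}

This covers the uniformly elliptic example of \cite{GSW}, truncated to $s$ terms, and its conforming discretizations, with $\kappa$ independent of $s$ and of the mesh.

\subsection{Optimality conditions}

Put $u[z]:=A^{-1}Bz$. The reduced objective $\hat J(z):=J(u[z],z)$ is $\alpha$-strongly convex, and
\begin{equation}\label{eq:grad}
\nabla\hat J(z)=\alpha z+B^*\E\big[A^{-*}Q^*(Qu[z]-u_0)\big].
\end{equation}
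The optimal control $z^*$, state $u^*$ and adjoint $q^*$ form the unique solution of
\[
Au=Bz,\qquad A^*q=Q^*(Qu-u_0),\qquad \alpha z+B^*\E q=0 .
\]

\subsection{All-at-once formulations}

We study two losses $\Phi(z,w)$ on $\calZ\times L^2_\mu(U,X)$. The first is the penalized risk of \cite{GSW}, divided by the penalty parameter $\lambda\ge1$. Here $X=V$, $w=u$ and
\[
\Phi_\lambda(z,u):=\frac1\lambda J(u,z)+\frac12\|Au-Bz\|^2 .
\]
We denote its minimizer over $u$ for fixed $z$ by $u_\lambda[z]$. The second is the least-squares form of the optimality system, cf.\ \cite{BG}. Here $X=V\times V$, $w=(u,q)$ and
\[
\Popt(z,w):=\frac12\|Au-Bz\|^2+\frac12\|A^*q-Q^*(Qu-u_0)\|^2+\frac12|\alpha z+B^*\E q|^2 .
\]
Its minimizer is $(z^*,w^*)$ with $w^*:=(u^*,q^*)$. In statements that cover both losses we set $\lambda=1$ for $\Popt$.

\begin{lemma}\label{lem:loss}
There is a fixed power $K$ of $\kappa$ such that both losses have the following properties.
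\begin{itemize}
\item[(i)] At each $(z,w)$, the gradient $g:=\nabla_w\Phi(z,w)$ has the form
\[
g(\bsy)=H(\bsy)w(\bsy)-h(\bsy),\qquad H(\bsy)=\sum_{i,j=0}^sy_iy_jH_{ij},\qquad h(\bsy)=\sum_{j=0}^sy_jh_j .
\]
The $H_{ij}$ are self-adjoint with operator norm at most $K$, we have $K^{-1}\le H(\bsy)\le K$ on $U$, and $|h_j|\le K(1+|z|+\|w\|)$.
\item[(ii)] The Hessian of $\Phi$ lies between $(K\lambda)^{-1}$ and $K$. The Hessian with respect to $w$ alone is at least $K^{-1}$.
\item[(iii)] With $\tau:=K/\lambda$ we have $\Phi(0,0)\le\tau$, and $\Phi(z,w)\le3\tau$ implies $|z|+\|w\|\le6K$.
\end{itemize}
\end{lemma}
\begin{proof}
For $\Phi_\lambda$ we have $H=A^*A+\lambda^{-1}Q^*Q$ and $h=A^*Bz+\lambda^{-1}Q^*u_0$. For $\Popt$ put $\mathsf A(\bsy)(u,q):=(A(\bsy)u,\,A(\bsy)^*q-Q^*Qu)$. This operator is affine in $\bsy$ and block triangular, so its inverse is bounded by a power of $\kappa$. Then
\[
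H=\mathsf A^*\mathsf A,\qquad h=\mathsf A^*(Bz,-Q^*u_0)-\big(0,B(\alpha z+B^*\E q)\big).
\]
Symmetrizing the coefficients of $H$ in $i$ and $j$ gives (i).

In (ii), only the joint lower bound needs an argument. For $\Phi_\lambda$ it follows from $\|u\|\le\kappa\|Au-Bz\|+\kappa^2|z|$. The Hessian form of $\Popt$ is $\|r_1\|^2+\|r_2\|^2+|r_3|^2$, where $r_1=Au-Bz$, $r_2=A^*q-Q^*Qu$ and $r_3=\alpha z+B^*\E q$. Eliminating $u$ and $q$ yields
\[
\big(\alpha+\E[B^*A^{-*}Q^*QA^{-1}B]\big)z=r_3-B^*\E\big[A^{-*}(Q^*QA^{-1}r_1+r_2)\big].
\]
The operator on the left is at least $\alpha$. Hence the residuals bound $z$, and then also $u$ and $q$.

The bound on $\Phi(0,0)$ is immediate. By (ii) and $\Phi\ge0$, the points $(0,0)$ and $(z,w)$ are within distance $\sqrt2K$ and $\sqrt6K$ of the minimizer. This gives (iii).
\end{proof}

\section{Surrogates}\label{sec:surrogates}

\subsection{The benchmark}

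For $w\in L^2_\mu(U,X)$, let $\sigma_1(w)\ge\sigma_2(w)\ge\dots$ be the singular values of the Hilbert--Schmidt operator $X\ni v\mapsto\langle v,w(\cdot)\rangle\in L^2_\mu(U)$, and let $\rank w$ be its rank. Thus $\rank w\le k$ means that $w$ takes values in a $k$-dimensional subspace almost surely. By the Schmidt--Eckart--Young theorem,
\begin{equation}\label{eq:dk}
d_k(w):=\min_{\rank w'\le k}\|w-w'\|=\Big(\sum_{i>k}\sigma_i(w)^2\Big)^{1/2}.
\end{equation}
Expanding in an orthonormal basis of that subspace also shows that
\begin{equation}\label{eq:dual}
|\E\langle g,w'\rangle|\le\sqrt k\,\sigma_1(g)\,\|w'\|\qquad\text{if }\rank w'\le k .
\end{equation}
No network with a linear output layer on $r$ units approximates $w$ with an error below $d_r(w)$. With an output bias, the bound is $d_{r+1}(w)$.

\subsection{A gated network}

Fix a width $1\le r\le\dim X$ and a depth $L$. From now on $C\ge1$ denotes a generic constant bounded by a fixed power of $\kappa$, and $P\ge1$ a generic constant bounded by a fixed power of $\kappa\lambda rs$. The exponents are absolute.

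The weights are $\theta=(D,\vartheta)$. The output layer is $D\in\mathcal L(\R^r,X)$. The hidden weights $\vartheta$ consist of symmetric matrices $M_{ij}\in\R^{r\times r}$ and vectors $c_j\in\R^r$, $0\le i,j\le s$. They define the gates
\[
M(\bsy):=\sum_{i,j=0}^sy_iy_jM_{ij},\qquad c(\bsy):=\sum_{j=0}^sy_jc_j .
\]
Write $I_m:=[1/(mK),mK]$. Let $\chi:\R\to[0,1]$ be a smooth cutoff that equals $1$ on $I_4$, is supported in $I_8$, and has its first five derivatives bounded by $C$. Put $\varrho(t):=1+\chi(t)(t-1)$. Applied to the eigenvalues of a symmetric matrix, $\varrho$ keeps those in $I_4$ and maps all others into $I_8$. The surrogate is
\begin{equation}\label{eq:net}
x_0:=0,\qquad x_{\ell+1}:=x_\ell+\frac1{8K}\big(c(\bsy)-\varrho(M(\bsy))x_\ell\big),\qquad w_\theta(\bsy):=Dx_L .
\end{equation}
Equivalently, $x_L=f_L(M(\bsy))c(\bsy)$ with
\[
f_L:=\frac{1-(1-\varrho/(8K))^L}{\varrho}.
\]
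We also allow $L=\infty$, with $f_\infty:=1/\varrho$. The network has $r$ weight vectors in $X$ and $O(s^2r^2)$ scalar weights. Its definition uses no information on the operators other than $\kappa$.

The training objective is
\begin{equation}\label{eq:Psi}
\Psi(z,\theta):=\Phi(z,w_\theta)+\eta\,|D^*D-I|^2+\eta\,\calR(\vartheta),
\end{equation}
where
\[
\calR(\vartheta):=\E\Tr\pi(M(\bsy))+(|\vartheta|^2-R^2)_+^6,\qquad \pi(t):=\dist(t,I_2)^6 .
\]
We take $R:=10K^2(s+1)\sqrt r$, and $\eta\ge12K$ is a sufficiently large fixed power of $\kappa rs$, specified in the proof of Lemma~\ref{lem:hidden}. The added terms vanish if $D$ is an isometry, the spectrum of $M(\bsy)$ lies in $I_2$, and $|\vartheta|\le R$. Since $\pi$ is convex, so is $\calR$.

We have $\Psi\le\tau$ at the \emph{zero surrogate}, by which we mean that $z=0$, $D$ is any isometry, $M_{00}=I$, and all other hidden weights vanish. Moreover, $\Psi\le3\tau$ implies
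\begin{equation}\label{eq:apriori}
|z|+\|w_\theta\|\le6K,\qquad \tfrac12\le D^*D\le\tfrac32,\qquad|\vartheta|\le R+1 .
\end{equation}

\begin{lemma}\label{lem:smooth}
On any ball of radius $P$, the maps $\vartheta\mapsto x_L(\bsy)$ and $\vartheta\mapsto\Tr\pi(M(\bsy))$ are $C^3$. Their derivatives of orders $0$ to $3$ are bounded by a (larger) $P$, uniformly in $\bsy$ and $L$. Those of $x_L-x_\infty$ are bounded by $Pe^{-L/C}$.
\end{lemma}
\begin{proof}
For $f\in C^5$ with compact support write $f(M)=\int\hat f(t)e^{itM}\,\mathrm dt$. By Duhamel's formula, the $j$-th derivative of $M\mapsto e^{itM}$ on symmetric matrices is bounded by $|t|^j$ in the operator norm. For $j\le3$, the integral $\int|t|^j|\hat f(t)|\,\mathrm dt$ is bounded by an absolute constant times the length of the support times $\|f\|_{C^5}$.

The functions $f_L$ and $f_L-f_\infty$ are constant outside $I_8$. Since $0\le1-\varrho/(8K)\le1-(8K)^{-2}$, their $C^5$ norms are at most $C$ and $Ce^{-L/C}$, respectively. The function $\pi$ is $C^5$ and can be cut off outside an interval of length $P$ that contains all relevant eigenvalues. The claims follow because $M(\bsy)$ and $c(\bsy)$ are linear in $\vartheta$ with norm at most $s+1$.
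\end{proof}

\section{Consistency analysis}\label{sec:consistency}

For $\delta\ge0$ we call $(z,\theta)$ \emph{$\delta$-stationary} if $|\nabla\Psi|\le\delta$ and $\nabla^2\Psi\ge-\delta$ at this point. Every local minimizer is $0$-stationary.

In Lemmas~\ref{lem:hidden} to \ref{lem:compare} we take $L=\infty$ and fix a $\delta$-stationary point with $\delta\le1$ and $\Psi\le3\tau$. We write $x=x_\infty$ and $w=Dx$, and we take $g$ and $h$ from Lemma~\ref{lem:loss} at $(z,w)$. Dots denote derivatives along a straight line in weight space.

Let $G\subset U$ be the set on which the spectrum of $M(\bsy)$ lies in $I_3$. On $G$ the safeguard $\varrho$ is inactive, also for nearby weights, so that
\begin{equation}\label{eq:xdot}
x=M^{-1}c,\qquad\dot x=M^{-1}(\dot c-\dot Mx)\qquad\text{on }G .
\end{equation}
Outside $G$ we have $\Tr\pi(M)\ge(6K)^{-4}$. Therefore
\begin{equation}\label{eq:bad}
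\mu(U\setminus G)\le(6K)^4\calR(\vartheta).
\end{equation}

\subsection{Stationarity in the hidden weights}

Stationarity in $\vartheta$ consists of finitely many averaged conditions. The next lemma shows that, for $\delta=0$, they force Galerkin orthogonality at almost every parameter.

\begin{lemma}\label{lem:hidden}
We have $\|D^*g\|^2+\calR(\vartheta)\le P\delta$ and $|D^*D-I|\le P\delta^{1/2}$.
\end{lemma}
\begin{proof}
Define hidden weights $\bar\vartheta$ by
\begin{equation}\label{eq:galerkin}
\bar M_{ij}:=D^*H_{ij}D,\qquad\bar c_j:=D^*h_j .
\end{equation}
By Lemma~\ref{lem:loss} and \eqref{eq:apriori}, $|\bar M_{ij}|\le\frac32K\sqrt r$ and $|\bar c_j|\le9K^2$, so $|\bar\vartheta|\le R$. The spectrum of $\bar M(\bsy)=D^*H(\bsy)D$ lies in $I_2$. Hence $\calR(\bar\vartheta)=0$.

We differentiate in the direction $\dot\vartheta=\bar\vartheta-\vartheta$. Convexity gives $\dot\calR\le-\calR(\vartheta)$. On $G$, formula \eqref{eq:xdot} and $Mx=c$ give
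\[
\dot x=M^{-1}(\bar c-\bar Mx)=-M^{-1}D^*g,
\qquad\text{so}\qquad
\langle g,D\dot x\rangle\le-\frac1{3K}|D^*g|^2 .
\]
On all of $U$, Lemma~\ref{lem:smooth} and \eqref{eq:apriori} bound $|\langle g,D\dot x\rangle|$ and $|D^*g|^2$ by a fixed power $P_0$ of $\kappa rs$ that does not depend on $\eta$. Using \eqref{eq:bad} we obtain
\[
-(2R+1)\delta\le\dot\Psi\le-\frac1{3K}\|D^*g\|^2+\big(2P_0(6K)^4-\eta\big)\calR(\vartheta).
\]
We fix $\eta\ge2P_0(6K)^4+1$, and the first claim follows.

The gradient with respect to $D$ is $\E[gx^\top]+4\eta D(D^*D-I)$. Applying $D^*$ to it gives
\[
4\eta\,|D^*D(D^*D-I)|\le2\delta+\|D^*g\|\,\|x\| .
\]
Since $D^*D\ge\frac12$, the second claim follows.
\end{proof}

\subsection{Exchanging the weakest hidden unit}

Suppose that $g$ has a large component $\langle v,g(\bsy)\rangle$ in a direction $v$ outside the range of $D$. To exploit it, the network has to turn one output vector towards $v$ and at the same time produce this function of $\bsy$ in the corresponding hidden unit. It can do so because the function is itself a gated affine expression in $x$.

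\begin{lemma}\label{lem:exchange}
We have $\sigma_1(g)\le C\sigma_r(w)+P\delta^{1/4}$.
\end{lemma}
\begin{proof}
Let $b\in\R^r$ be a unit eigenvector for the smallest eigenvalue of $\E[xx^\top]$, and put $p:=b^\top x$. Then $\|p\|=\sigma_r(x)\le\sqrt2\,\sigma_r(w)$ by \eqref{eq:apriori}. Let $v\in X$ be a unit vector with $D^*v=0$, and put $\gamma:=\langle v,g\rangle$. For $t\in(0,1]$ consider the direction given by $\dot z=0$ and
\[
\dot D=vb^\top,\qquad
\dot M_{ij}=t\,(bm_{ij}^\top+m_{ij}b^\top),\qquad
\dot c_j=t\,\langle v,h_j\rangle b,
\]
where $m_{ij}:=D^*H_{ij}v$. Its norm is at most $P$. The vector $m(\bsy):=D^*H(\bsy)v$ satisfies $|m|\le2K$ and $m^\top x-\langle v,h\rangle=\gamma$. Hence, on $G$,
\[
\dot x=-tM^{-1}(\gamma b+pm),
\]
and consequently
\begin{equation}\label{eq:cross}
|\dot x|\le Ct(|\gamma|+|p|),\qquad\gamma\,b^\top\dot x\le-\frac t{3K}\gamma^2+Ct|\gamma||p| .
\end{equation}

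We have $\dot w=pv+D\dot x$ and $\ddot w=2(b^\top\dot x)v+D\ddot x$. By Lemma~\ref{lem:loss}(ii),
\[
\ddot\Phi\le K\|pv+D\dot x\|^2+2\E[\gamma\,b^\top\dot x]+\E\langle D^*g,\ddot x\rangle .
\]
All functions in this expression are bounded pointwise by $P$. By Lemma~\ref{lem:hidden} and \eqref{eq:bad}, the last term is at most $P\delta^{1/2}$, and the set $U\setminus G$ changes any of the integrals by at most $P\delta$. Thus \eqref{eq:cross} and Young's inequality yield
\[
\ddot\Phi\le C\|p\|^2+\Big(Ct^2-\frac{2t}{3K}\Big)\|\gamma\|^2+P\delta^{1/2}.
\]

It remains to treat the regularizer. Because $D^*v=0$, the second derivative of $|D^*D-I|^2$ equals $4b^\top(D^*D-I)b\le P\delta^{1/2}$. In an eigenbasis of $M$, the second derivative of $\Tr\pi(M)$ is the sum of the squared entries of $\dot M$, weighted by divided differences of $\pi'$ at pairs of eigenvalues \cite[Section~V.3]{Bhatia}. Since $\pi''=30\pi^{2/3}$ is convex, these weights are at most $30(\Tr\pi(M))^{2/3}$. The second derivative of $(|\vartheta|^2-R^2)_+^6$ is at most $P(|\vartheta|^2-R^2)_+^4$. By Jensen's inequality, $\ddot\calR\le P\calR(\vartheta)^{2/3}\le P\delta^{1/2}$.

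Now choose $t=1/(3KC)$, with the constant $C$ of the last display. Since $\ddot\Psi\ge-P\delta$, we obtain
\[
\|\gamma\|^2\le C\|p\|^2+P\delta^{1/2}.
\]
Finally, any unit vector of $X$ is the sum of a vector of norm at most $1$ in $\ker D^*$ and a vector $Da$ with $|a|\le\sqrt2$. The second part contributes at most $\sqrt2\|D^*g\|\le P\delta^{1/2}$ to $\sigma_1(g)$.
\end{proof}

\subsection{Convergence to the optimal control}

We compare $(z,w)$ with a minimizer $(\bar z,\bar w)$ of $\Phi$ in two ways. In the \emph{joint} comparison, $(\bar z,\bar w)$ is the global minimizer and $\Lambda:=\lambda$. In the \emph{frozen} comparison, $\bar z=z$, the function $\bar w$ minimizes $\Phi(z,\cdot)$, and $\Lambda:=1$.

\begin{lemma}\label{lem:compare}
In both comparisons, if $k\ge1$ and $r\ge C\Lambda^2k$, then
\[
|z-\bar z|+\|w-\bar w\|\le C\Lambda^{1/2}d_k(\bar w)+P\delta^{1/4}.
\]
If $r=\dim X$, this holds without the first term and without the condition on $r$.
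\end{lemma}
\begin{proof}
Put $e^2:=|z-\bar z|^2+\|w-\bar w\|^2$, $d:=d_k(\bar w)$ and
\[
S:=\langle\nabla_z\Phi(z,w),z-\bar z\rangle+\E\langle g,w-\bar w\rangle .
\]
In both cases $S$ is the Hessian form of $\Phi$ evaluated at $(z-\bar z,w-\bar w)$. Lemma~\ref{lem:loss}(ii) gives
\begin{equation}\label{eq:S}
e^2\le K\Lambda S,\qquad\|g\|^2\le KS .
\end{equation}
We have $|\nabla_z\Phi|\le\delta$. The orthogonal projection $\Pi$ onto the range of $D$ satisfies $\|\Pi g\|\le P\delta^{1/2}$ by Lemma~\ref{lem:hidden}. If $r=\dim X$, then $\Pi=I$ and $S\le P\delta^{1/2}e$, which proves the last claim.

In general, let $\bar w_k$ be a best rank-$k$ approximation of $\bar w$, so that $\|w-\bar w_k\|\le e+d$. We split
\[
w-\bar w=\Pi(w-\bar w_k)+(I-\Pi)(w-\bar w_k)+(\bar w_k-\bar w).
\]
The middle term has rank at most $k$, because $(I-\Pi)w=0$. By \eqref{eq:dual},
\[
S\le\delta e+\big(P\delta^{1/2}+\sqrt k\,\sigma_1(g)\big)(e+d)+\|g\|\,d .
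\]
By \eqref{eq:dk}, $(r-k)\sigma_r(w)^2\le d_k(w)^2\le(e+d)^2$. Together with Lemma~\ref{lem:exchange} and \eqref{eq:S}, this gives
\[
S\le C\sqrt{\frac k{r-k}}\,(\Lambda S+d^2)+\sqrt{KS}\,d+P\delta^{1/4}\big(\sqrt S+d\big).
\]
If $r\ge C\Lambda^2k$ with $C$ large enough, the first term is at most $(S+d^2)/4$. Young's inequality then yields $S\le Cd^2+P\delta^{1/2}$, and \eqref{eq:S} completes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $k\ge1$, $L\in\mathbb N\cup\{\infty\}$ and $\delta\ge0$. Let $(z,\theta)$ be any $\delta$-stationary point of \eqref{eq:Psi} with $\Psi(z,\theta)\le2\tau$, and put $\varepsilon_0:=P(\delta+e^{-L/C})^{1/4}$.
\begin{itemize}
\item[(a)] If $\Phi=\Popt$ and $r\ge Ck$, then
\[
|z-z^*|+\|w_\theta-w^*\|\le C\,d_k(w^*)+\varepsilon_0 .
\]
\item[(b)] If $\Phi=\Phi_\lambda$ and $r\ge Ck$, then
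\[
|z-z^*|+\|w_\theta-u^*\|\le C\Big(\lambda^{-1}+\lambda\sup_{|z'|\le6K}d_k(u_\lambda[z'])\Big)+\varepsilon_0 .
\]
\item[(c)] If $\Phi=\Phi_\lambda$ and $r\ge C\lambda^2k$, then
\[
|z-z^*|+\|w_\theta-u^*\|\le C\big(\lambda^{-1/2}+\lambda^{1/2}d_k(u^*)\big)+\varepsilon_0 .
\]
\end{itemize}
If $r=\dim X$, the bounds hold without the terms containing $d_k$ and without the conditions on $r$. The constants $C$ and $P$ are bounded by fixed powers of $\kappa$ and of $\kappa\lambda rs$, respectively.
\end{theorem}
\begin{proof}
We first prove the bounds for $L=\infty$ and $\delta\le1$, under the weaker condition $\Psi\le3\tau$. Part (a) is the joint comparison in Lemma~\ref{lem:compare}.

For the penalty loss, the minimizer $u_\lambda[z']$ satisfies
\[
\lambda(Au_\lambda[z']-Bz')=-A^{-*}Q^*(Qu_\lambda[z']-u_0).
\]
If $|z'|\le6K$, then $\|u_\lambda[z']\|\le C$, because $u_\lambda[z']=H^{-1}(A^*Bz'+\lambda^{-1}Q^*u_0)$. We also have $\lambda\nabla_z\Phi_\lambda(z',u)=\alpha z'-\lambda B^*\E[Au-Bz']$. Comparing with \eqref{eq:grad}, we find
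\begin{equation}\label{eq:bias}
\|u_\lambda[z']-u[z']\|+\big|\lambda\nabla_z\Phi_\lambda(z',u_\lambda[z'])-\nabla\hat J(z')\big|\le C/\lambda .
\end{equation}

At the stationary point, $|\nabla_z\Phi_\lambda(z,u_\lambda[z])|\le\delta+K\|w-u_\lambda[z]\|$. Since $\alpha|z-z^*|\le|\nabla\hat J(z)|$, estimate \eqref{eq:bias} gives
\[
|z-z^*|+\|w-u^*\|\le C\big(\lambda^{-1}+\lambda\delta+\lambda\|w-u_\lambda[z]\|\big).
\]
The frozen comparison bounds the last norm, and (b) follows.

At the global minimizer $(\bar z,\bar w)$ of $\Phi_\lambda$, the same argument gives $|\bar z-z^*|+\|\bar w-u^*\|\le C/\lambda$. In particular, $d_k(\bar w)\le d_k(u^*)+C/\lambda$. The joint comparison now yields (c).

Now let $L$ and $\delta$ be arbitrary. By \eqref{eq:apriori} and Lemma~\ref{lem:smooth}, replacing $L$ by $\infty$ changes $w_\theta$, $\Psi$, $\nabla\Psi$ and $\nabla^2\Psi$ at the given point by at most $Pe^{-L/C}$. Put $\delta':=\delta+Pe^{-L/C}$. If $\delta'\le1/\lambda$, the point is $\delta'$-stationary for the objective of infinite depth, with value at most $3\tau$, and the first part applies. If $\delta'>1/\lambda$, the claims hold after enlarging the constant $P$ in $\varepsilon_0$, because the errors are at most $C$ by \eqref{eq:apriori}.
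\end{proof}

Part (a) involves no control other than $z^*$. In part (b), the approximating subspace may differ from one control to the next.

\begin{remark}
Both $w^*$ and $u_\lambda[z']$ have the form $H^{-1}h$. The first $m$ terms of the series $K^{-1}\sum_{i\ge0}(I-H/K)^ih$ form a polynomial in $\bsy$ of degree less than $2m$, which has rank at most $(2m)^s$. The remainder is at most $C(1-K^{-2})^m$. Hence all terms $d_k$ in Theorem~\ref{thm:main} are at most $C\exp(-k^{1/s}/C)$. For fixed $s$ and $\kappa$, width $O(\log^s(1/\varepsilon))$ and depth $O(\log(1/\varepsilon))$ therefore give error $O(\varepsilon)$ at all local minimizers with $\Psi\le2\tau$. This holds for $\Popt$, and for $\Phi_\lambda$ with $\lambda=1/\varepsilon$. Any faster decay of $d_k$ is inherited automatically.
\end{remark}

\subsection{Quadrature error}

Since $\mu$ is arbitrary, the theorem also covers empirical risk minimization.

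\begin{corollary}\label{cor:erm}
Let Assumption~\ref{ass} hold, and let $\Phi=\Popt$ and $r\ge Ck$. Replace $\mu$ in \eqref{eq:Psi} by the empirical measure $\mu_N$ of $N$ independent samples from $\mu$. Every measurable choice $(z_N,\theta_N)$ of a $\delta$-stationary point with value at most $2\tau$ satisfies
\[
\big(\E|z_N-z^*|^2\big)^{1/2}\le C\big(d_k(w^*)+N^{-1/2}\big)+\varepsilon_0 ,
\]
where the expectation is over the samples and $z^*$, $w^*$ and $d_k$ refer to $\mu$.
\end{corollary}
\begin{proof}
Let $(z_N^*,w_N^*)$ solve the problem with the measure $\mu_N$. By strong convexity and \eqref{eq:grad},
\[
\alpha|z_N^*-z^*|\le\Big|B^*\int q^*\,\mathrm d(\mu_N-\mu)\Big|,
\]
so $\E|z_N^*-z^*|^2\le C/N$. Moreover, $|w_N^*(\bsy)-w^*(\bsy)|\le C|z_N^*-z^*|$ on $U$. Let $X_k$ be a subspace that is optimal for $d_k(w^*)$. The empirical mean of $\dist(w^*(\bsy),X_k)^2$ has expectation $d_k(w^*)^2$. Hence the best rank-$k$ error of $w_N^*$ in $L^2_{\mu_N}$ has root mean square at most $d_k(w^*)+CN^{-1/2}$. It remains to apply Theorem~\ref{thm:main}(a) with $\mu_N$.
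\end{proof}

\subsection{The width required by the penalty method}

We show that the factor $\lambda^2$ in Theorem~\ref{thm:main}(c) cannot be replaced by a smaller power of $\lambda$. The first part of the next theorem uses only the rank of the surrogate, and so does not depend on the hidden architecture.

\begin{theorem}\label{thm:valley}
For every $r\ge2$ there is a problem satisfying Assumption~\ref{ass} with $\kappa=3$, with $\mu$ uniform on $[-1,1]^r$ and with $d_2(u^*)=d_2(w^*)=0$, such that the following holds for all $\lambda\ge10^5\sqrt r$.
\begin{itemize}
\item[(i)] There is a pair $(z^\circ,u^\circ)$ with $\rank u^\circ\le r$ and $\Phi_\lambda(z^\circ,u^\circ)<\Phi_\lambda(0,0)$ that has the following property. On every continuous path of pairs $(z,u)$ that starts there and satisfies $\rank u\le r$ and $\Phi_\lambda(z,u)\le\Phi_\lambda(z^\circ,u^\circ)$, we have $|z-z^*|\ge0.99$.
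\item[(ii)] For $\Phi=\Phi_\lambda$, width $r$ and $L=\infty$, the objective $\Psi$ has a local minimizer with $\Psi\le\tau$ and $|z-z^*|\ge0.99$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $V$ have the orthonormal basis $e_0,\dots,e_{r-1},e_0',e_1'$, and put $t:=r^{-1/2}$. Define $A(\bsy):=I-F(\bsy)$ with
\[
F(\bsy):=t\sum_{j=1}^{r-1}y_je_je_0^\top+y_re_1'(e_0')^\top .
\]
Then $F^2=0$ and $F$ has operator norm at most $1$, so $A$ and $A^{-1}=I+F$ have norm at most $2$. Let $\calZ=\frakJ=\R^2$, $\alpha=1$, $u_0=(1,2)$, and
\[
Bz:=z_1e_0+z_2e_0',\qquad Qu:=\big(\langle u,e_0+e_0'\rangle,\langle u,e_0'\rangle\big).
\]
The state is
\[
u[z]=(z_1e_0+z_2e_0')+tz_1\sum_{j=1}^{r-1}y_je_j+z_2y_re_1' .
\]
Up to normalization this is a singular value decomposition with $r+1$ terms. Therefore
\begin{equation}\label{eq:dr}
d_r(u[z])=\min\{t|z_1|,|z_2|\}/\sqrt3 .
\end{equation}
The reduced objective is
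\begin{equation}\label{eq:Jex}
\hat J(z)=\tfrac12\big[(z_1+z_2-1)^2+(z_2-2)^2+|z|^2\big]\ge\tfrac94+\tfrac12(z_1-\tfrac12)^2-\tfrac52z_2 .
\end{equation}
Its minimizer is $z^*=(0,1)$, with $u^*=e_0'+y_re_1'$ and $q^*=-e_0'$. So $u^*$ and $w^*$ have rank two. Put $z^\circ:=(\frac12,0)$ and $u^\circ:=u[z^\circ]$. Then $\rank u^\circ=r$ and $\lambda\Phi_\lambda(z^\circ,u^\circ)=\frac94<\frac52=\lambda\Phi_\lambda(0,0)$.

We claim that no pair with $\rank u\le r$ and $\lambda\Phi_\lambda(z,u)\le\frac94$ has $z_2=t/200$. Suppose that there is one, and put $a:=\|u-u[z]\|$. Then $J(u,z)+\lambda a^2/8\le\frac94$. Since $\|Qu-u_0\|\le3/\sqrt2$ and $Q$ has norm at most $2$, we also have $\hat J(z)\le J(u,z)+5a+2a^2$. We insert \eqref{eq:Jex} and use $2a^2\le\lambda a^2/16$ and $5a\le\lambda a^2/32+200/\lambda$. This gives
\[
\frac12\Big(z_1-\frac12\Big)^2+\frac{\lambda a^2}{32}\le\frac t{80}+\frac{200}\lambda\le\frac t{40}.
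\]
Hence $z_1\ge\frac14$, and \eqref{eq:dr} yields $a^2\ge t^2/120000$. It follows that $\lambda t\le96000$, a contradiction. Every path as in (i) thus stays in $\{z_2<t/200\}$, which proves (i).

For (ii), take $z=z^\circ$, an isometry $D$ onto the span of $e_0,\dots,e_{r-1}$, and the hidden weights \eqref{eq:galerkin}. Both regularizing terms vanish, and $w_\theta$ minimizes $\Phi_\lambda(z^\circ,\cdot)$ among functions with values in this span. Thus $\Psi\le9/(4\lambda)\le\tau$. The set $\{\Psi\le9/(4\lambda),\ z_2\le t/200\}$ is therefore nonempty, and it is compact by \eqref{eq:apriori}. By the claim, a minimizer of $\Psi$ on this set has $z_2<t/200$. It is then a local minimizer of $\Psi$.
\end{proof}

For the same problems, Theorem~\ref{thm:main}(a) applies at a width bounded by an absolute constant. With $L=\infty$, every local minimizer for $\Popt$ with $\Psi\le2\tau$ is then exact.

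\section{Stochastic gradient descent}\label{sec:sgd}

In this section $V$ and $\calZ$ are finite-dimensional, and $\xi=(z,\theta)\in\R^n$ collects all variables in orthonormal coordinates. Let $\omega=(\bsy,\bsy')$ be a pair of independent samples from $\mu$. We define the sample loss $\psi(\xi,\omega)$ by evaluating the integrands in \eqref{eq:Psi} at $\bsy$. The only exception is the last term of $\Popt$, which we replace by $\frac12\langle\alpha z+B^*q(\bsy),\alpha z+B^*q(\bsy')\rangle$. Then $\E\psi=\Psi$. One gradient of $\psi$ requires backpropagation through \eqref{eq:net} and a bounded number of applications of $A(\bsy)$, $B$, $Q$ and their adjoints.

\begin{algorithm}
\caption{One-shot stochastic gradient descent with periodic perturbations.}\label{alg}
\begin{algorithmic}[1]
\Require $\xi^1$, step size $\beta$, radius $\rho$, epoch length $T$, number of epochs $N_e$.
\For{$j=1,\dots,N_e$}
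\State $\xi_0=\xi^j+\zeta$, with a fresh $\zeta$ uniform on the sphere of radius $\rho$
\For{$i=0,\dots,T-1$}
\State $\xi_{i+1}=\xi_i-\beta\nabla\psi(\xi_i,\omega)$, with a fresh $\omega$
\EndFor
\State $\xi^{j+1}=\xi_T$
\EndFor
\State \Return $\xi^j$, with $j$ uniform in $\{1,\dots,N_e\}$
\end{algorithmic}
\end{algorithm}

It is known that perturbed SGD finds second-order stationary points \cite{GHJY,JNGKJ}. We also need the iterates to stay in a sublevel set, so we include a short proof. It uses the coupling argument of \cite{JNGKJ}, with much cruder exponents.

\begin{lemma}\label{lem:sgd}
Let $n\ge3$, $p\ge1$ and $\delta\in(0,1)$. Let $\psi(\cdot,\omega)$ be any random $C^3$ function on $\R^n$ whose first three derivatives are bounded by $p$ everywhere. Suppose that $\Psi=\E\psi\ge0$ and $\Psi(\xi^1)\le p$. Let $t:=\lceil c_0p\delta^{-2}\log n\rceil$ with a sufficiently large absolute constant $c_0$, and take
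\[
\beta=t^{-14},\qquad\rho=t^{-9},\qquad T=t^{15},\qquad N_e=t^7 .
\]
With probability at least $1-\delta$, all iterates of Algorithm~\ref{alg} satisfy $\Psi\le\Psi(\xi^1)+\delta$ and the output is $\delta$-stationary.
\end{lemma}
\begin{proof}
The choice of $t$ ensures $t\ge100p/\delta$ and $e^{\delta t/2}\ge8\sqrt n\,t^9$. A perturbation increases $\Psi$ by at most $p\rho$. A gradient step satisfies
\[
\Psi(\xi_{i+1})\le\Psi(\xi_i)-\beta|\nabla\Psi(\xi_i)|^2-\beta\langle\nabla\Psi(\xi_i),\nabla\psi(\xi_i,\omega)-\nabla\Psi(\xi_i)\rangle+\tfrac12\beta^2p^3 .
\]
We have $N_eT\beta^2=t^{-6}$. The perturbations and the last terms thus add up to at most $pt^{-2}+p^3t^{-6}\le\delta/2$. The terms containing the inner product sum to a martingale with variance at most $p^4t^{-6}$. By Doob's inequality, it ever exceeds $\delta/2$ with probability at most $\delta/2$. This gives the bound on $\Psi$.

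Put $S_j:=\beta\sum_{i<T}|\nabla\Psi(\xi_i)|^2$ in epoch $j$. Summing the same inequality shows that $\E S_j\le2pt^{-7}$ for the random output index $j$. By the Cauchy--Schwarz and Doob inequalities, in that epoch
\[
\E\max_{i\le T}|\xi_i-\xi^j|^2\le3\big(\rho^2+t\,\E S_j+4T\beta^2p^2\big)\le7pt^{-6}.
\]
Call an epoch \emph{quiet} if it stays in the ball of radius $t^{-2}$ around $\xi^j$ and $S_j<t\delta^2/4$. By Markov's inequality, the selected epoch fails to be quiet with probability at most $8pt^{-2}\le\delta/8$. It therefore suffices to show the following: if $\xi^j$ is not $\delta$-stationary, then its epoch fails to be quiet with conditional probability at least $\frac14$.

If $|\nabla\Psi(\xi^j)|>\delta$, then $|\nabla\Psi|\ge\delta/2$ on the whole ball, so the epoch cannot be quiet. Otherwise $\mathcal H:=\nabla^2\Psi(\xi^j)$ has a smallest eigenvalue $-\nu<-\delta$, with unit eigenvector $e$. Run a second copy $\xi_i'$ of the epoch, with the same samples and the reflected perturbation $\zeta-2\langle\zeta,e\rangle e$. The two copies have the same law. As long as both remain in the ball, $\Delta_i:=\xi_i-\xi_i'$ satisfies
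\[
\Delta_{i+1}=\big(I-\beta(\mathcal H+E_i+F_i)\big)\Delta_i .
\]
Here $E_i$ is determined by the past and has operator norm at most $pt^{-2}$, while $F_i$ has conditional mean zero and operator norm at most $2p$. After the first exit we continue this recursion with $E_i=F_i=0$.

Put $Y_i:=(1+\beta\nu)^{-i}\Delta_i/(2\langle\zeta,e\rangle)$ and $\Gamma:=(I-\beta\mathcal H)/(1+\beta\nu)$. Then $Y_0=e$, $\Gamma e=e$, and $\Gamma$ has norm one. Hence
\[
Y_i-e=-\frac\beta{1+\beta\nu}\sum_{l<i}\Gamma^{i-1-l}(E_l+F_l)Y_l .
\]
The terms containing $F_l$ are orthogonal in $L^2$. Therefore $a:=\max_{i\le T}(\E|Y_i-e|^2)^{1/2}$ satisfies
\[
a\le\big(p/t+2p\beta\sqrt T\big)(1+a)\le(1+a)/6 .
\]
So $a\le\frac15$, and $|Y_T|\ge\frac12$ except with probability $\frac4{25}$. The density of $\langle\zeta,e\rangle/\rho$ is at most $\sqrt{n/(2\pi)}$, so $|\langle\zeta,e\rangle|\ge\rho/(4\sqrt n)$ except with probability $\frac15$. Outside these two events,
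\[
|\Delta_T|\ge e^{\delta t/2}\rho/(4\sqrt n)\ge2,
\]
and one of the copies must have left the ball. By symmetry, each copy leaves it with probability greater than $\frac14$.
\end{proof}

\begin{theorem}\label{thm:sgd}
Let Assumption~\ref{ass} hold with finite-dimensional $V$ and $\calZ$. Let $\varepsilon\in(0,1)$ and $L\ge C\log(P/\varepsilon)$. Start Algorithm~\ref{alg} at any point with $\Psi\le\tau$, for instance at the zero surrogate. Its parameters can be chosen such that the number of steps is bounded by a fixed power of
\[
\kappa\lambda rs\,\varepsilon^{-1}\log n
\]
and, with probability at least $1-\varepsilon$, the conclusions of Theorem~\ref{thm:main} hold for the output, under the respective conditions on $r$, with $\varepsilon$ in place of $\varepsilon_0$.
\end{theorem}
\begin{proof}
By \eqref{eq:apriori}, the set $\{\Psi\le2\tau\}$ lies in a ball of radius $P$ around the origin. Multiply $\psi$ by a smooth nonnegative radial cutoff that equals one on the ball of radius $P+2$ and vanishes outside the ball of radius $P+3$. By Lemma~\ref{lem:smooth}, the product satisfies the assumptions of Lemma~\ref{lem:sgd} with $p$ bounded by a fixed power of $\kappa\lambda rs$. We apply that lemma with $\delta=(\varepsilon/P)^4$, where $P$ is now so large that $\delta\le\tau$ and $\varepsilon_0\le\varepsilon$.

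On the event of Lemma~\ref{lem:sgd}, the modified objective never exceeds $2\tau$. Each move has length at most one. By induction, the iterates stay in $\{\Psi\le2\tau\}$ and coincide with those of the unmodified algorithm. Theorem~\ref{thm:main} thus applies to the output.
\end{proof}

\subsection{Comparison with linear surrogate models}

No surrogate that is linear in a fixed family of features admits a guarantee of this kind. To see this, let $\mu$ be uniform on $[-1,1]^s$ and let $a\in(2,3)$ solve $2\arctan a=a$. Then $\phi(y):=(1+\mathrm iay)/(1-\mathrm iay)$ has modulus one and mean zero. Regard $V=\mathbb C^{s+1}$ as a real space. For $S\subset\{1,\dots,s\}$ consider the state equation
\[
v_0=z,\qquad(1-\mathrm iay_j)v_j=(1+\mathrm iay_j)v_{j-1}\ \ (j\in S),\qquad v_j=v_{j-1}\ \ (j\notin S),
\]
with $\calZ=\R$, $Qv=\operatorname{Re}v_0$, $u_0=2$ and $\alpha=1$. The entries of $A(\bsy)^{-1}$ have modulus at most one, so $\kappa=O(s)$. Theorem~\ref{thm:sgd}, applied to $\Popt$ with $r=\dim X$, reaches any fixed accuracy with a number of weights and steps that is polynomial in $s$.

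On the other hand, $z^*=1$, and the last component of the optimal state is $\prod_{j\in S}\phi(y_j)$. These $2^s$ functions are orthonormal. By Bessel's inequality, the squared norms of their projections onto an $m$-dimensional space sum to at most $m$. A feature space that approximates all of them with $L^2_\mu$ error at most $\frac12$ must therefore have dimension at least $\frac34\,2^s$. This applies to polynomial spaces and to linearized networks alike, as long as they are chosen independently of $S$.

\section{Conclusions}\label{sec:conclusions}

For affine-parametric linear-quadratic problems and the gated network \eqref{eq:net}, small size and successful training are compatible. If the residual of the optimality system is minimized, it suffices that the width is a constant multiple of the rank needed at the optimal control. With the quadratic penalty, a guarantee based on the optimal state alone costs a further factor of order $\lambda^2$ in the worst case.

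The proofs use the multiplicative gates and the tied weights, and they do not cover the feedforward sigmoid network tested in \cite{GSW}. Theorem~\ref{thm:sgd} is a statement about trainability. It does not show that the method is cheaper than a classical reduced basis solver. Theorem~\ref{thm:valley} concerns a fixed penalty parameter, and it remains open whether an increasing penalty always steers SGD away from such minima. Control constraints and nonlinear state equations also remain open, since they destroy the quadratic structure used in Lemma~\ref{lem:compare}.

\begin{thebibliography}{99}

\bibitem{ABDM}
{\sc B.~Adcock, S.~Brugiapaglia, N.~Dexter, and S.~Moraga}, {\em Deep neural networks are effective at learning high-dimensional Hilbert-valued functions from limited data}, in Mathematical and Scientific Machine Learning, 2021.

\bibitem{Bhatia}
{\sc R.~Bhatia}, {\em Matrix Analysis}, Springer, 1997.

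\bibitem{BCDDPW}
{\sc P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk}, {\em Convergence rates for greedy algorithms in reduced basis methods}, SIAM J. Math. Anal., 43 (2011).

\bibitem{BG}
{\sc P.~Bochev and M.~D. Gunzburger}, {\em Least-squares finite element methods for optimality systems arising in optimization and control problems}, SIAM J. Numer. Anal., 43 (2006).

\bibitem{BM}
{\sc S.~Burer and R.~D.~C. Monteiro}, {\em A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization}, Math. Program., 95 (2003).

\bibitem{Daniely}
{\sc A.~Daniely}, {\em Deep networks learn deep hierarchical models}, arXiv:2601.00455, 2026.

\bibitem{DD}
{\sc S.~Daudin and F.~Delarue}, {\em Genericity of Polyak--Lojasiewicz inequalities for entropic mean-field neural ODEs}, arXiv:2507.08486, 2025.

\bibitem{FB}
{\sc N.~R. Franco and S.~Brugiapaglia}, {\em A practical existence theorem for reduced order models based on convolutional autoencoders}, Found. Data Sci., 7 (2025).

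\bibitem{Gao}
{\sc Y.~Gao}, {\em On the global convergence of stochastic Adam for physics-informed neural networks}, arXiv:2611.11905, 2026.

\bibitem{GHJY}
{\sc R.~Ge, F.~Huang, C.~Jin, and Y.~Yuan}, {\em Escaping from saddle points: online stochastic gradient for tensor decomposition}, in Conference on Learning Theory, 2015.

\bibitem{GSW}
{\sc P.~A. Guth, C.~Schillings, and S.~Weissmann}, {\em One-shot learning of surrogates in PDE-constrained optimization under uncertainty}, arXiv:2112.11126, 2021.

\bibitem{HLB}
{\sc W.~Ha, H.~Liu, and R.~F. Barber}, {\em An equivalence between critical points for rank constraints versus low-rank factorizations}, SIAM J. Optim., 30 (2020).

\bibitem{HMR}
{\sc M.~Hardt, T.~Ma, and B.~Recht}, {\em Gradient descent learns linear dynamical systems}, J. Mach. Learn. Res., 19 (2018).

\bibitem{JNGKJ}
{\sc C.~Jin, P.~Netrapalli, R.~Ge, S.~M. Kakade, and M.~I. Jordan}, {\em On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points}, J. ACM, 68 (2021).

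\bibitem{Kawaguchi}
{\sc K.~Kawaguchi}, {\em On the theory of implicit deep learning: global convergence with implicit layers}, in International Conference on Learning Representations, 2021.

\bibitem{KPRS}
{\sc G.~Kutyniok, P.~Petersen, M.~Raslan, and R.~Schneider}, {\em A theoretical analysis of deep neural networks and parametric PDEs}, Constr. Approx., 55 (2022).

\bibitem{MG}
{\sc P.~Mlinari\'c and S.~Gugercin}, {\em $\mathcal L_2$-optimal reduced-order modeling using parameter-separable forms}, SIAM J. Sci. Comput., 45 (2023).

\bibitem{NRS}
{\sc F.~Nobile, M.~Raviola, and N.~Schaeffer}, {\em Stochastic gradient with least-squares control variates}, arXiv:2507.20981, 2025.

\bibitem{SZ}
{\sc C.~Schwab and J.~Zech}, {\em Deep learning in high dimension: neural network expression rates for generalized polynomial chaos expansions in UQ}, Anal. Appl., 17 (2019).

\bibitem{SSC}
{\sc J.~Sirignano, K.~Spiliopoulos, and S.~Cohen}, {\em Global convergence of DGM and PINN algorithms for solving nonlinear PDEs}, arXiv:2607.24726, 2026.

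\bibitem{Zhang}
{\sc R.~Y. Zhang}, {\em Improved global guarantees for the nonconvex Burer--Monteiro factorization via rank overparameterization}, arXiv:2207.01789, 2022.

\end{thebibliography}
\end{document}
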